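# Nearly optimal descent on regularized gap functions for weak vector variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many evaluations are needed to halve the regularized gap function of a weak vector variational inequality under a directional curvature condition. The criteria are continuously differentiable and $L$-Lipschitz, their curvature along the descent direction of the gap function is at least $\mu$, and the regularization parameter lies in $[\mu,L]$. Neither monotonicity nor coercivity is assumed. With $\kappa=L/\mu$, a fixed-step method needs $O(\kappa^2)$ evaluations. Every randomized algorithm needs $\kappa^2/\operatorname{polylog}\kappa$, even for two criteria, in dimension $O(\log^3\kappa)$, and with access to all derivatives. If curvature is required only at an active weight, the same global error bound holds, but the deterministic complexity becomes $\kappa^3$ up to logarithmic factors. This last lower bound counts values of the mapping and uses a Lorentz ordering cone of growing dimension.

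**MSC:** 49J40; 90C29; 90C60

**Keywords:** error bound; regularized gap function; weak vector variational inequality; oracle complexity

## 1 Introduction

Let $K\subseteq R^n$ be nonempty, closed and convex, let $C\subseteq R^m$ be a pointed closed convex cone with an interior point $\bar e$, and let $F_1,\dots,F_m:R^n\to R^n$ be continuously differentiable. The weak vector variational inequality (WVVI) of Giannessi [1] asks for $x\in K$ such that
$$\big(\langle F_i(x),y-x\rangle\big)_{i=1}^m\notin-\operatorname{int}C,\quad\forall y\in K.$$
Denote its solution set by $S$. Put $B=\{\xi\in C^*:\langle\xi,\bar e\rangle=1\}$, where $C^*$ is the dual cone, and $F_\xi=\sum_i\xi_iF_i$. For $\gamma>0$, the regularized gap function of Charitha and Dutta [2] is
$$\phi(x)=\min_{\xi\in B}\max_{y\in K}\Big\{\langle F_\xi(x),x-y\rangle-\frac\gamma2\|x-y\|^2\Big\}.\tag{1}$$
The saddle points of (1) share their second component $y(x)$. We call their first components the *active weights* at $x$. The direction $w(x)=y(x)-x$ is the unique solution of
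$$\min_{v\in K-x}\Big\{\max_{\xi\in B}\langle F_\xi(x),v\rangle+\frac\gamma2\|v\|^2\Big\},\tag{2}$$
whose optimal value is $-\phi(x)$. Both $w$ and $\phi$ are continuous. On $K$, the function $\phi$ is nonnegative and vanishes exactly on $S$.

Error bounds for gap functions of (WVVI) were obtained in [2–5]. Li [6] replaced strong monotonicity by coercivity and positivity of the Jacobians along one direction. Related work treats nonmonotone scalar problems [7] and merit functions in vector optimization [8]. We consider two directional conditions, with $\mu>0$:

(H1) $\langle w(x),\nabla F_\xi(x)w(x)\rangle\ge\mu\|w(x)\|^2$ for all $x\in K$ and all $\xi\in B$.

(H2) For each $x\in K$, this inequality holds for at least one active weight $\xi$.

Condition (H1) is condition (7) of [6], with the direction taken from the vector gap function. The proof in [6] uses a separate direction for each fixed weight, which reduces the problem to scalar ones. The two readings agree for $m=1$, but (H1) and (H2) do not provide that reduction. Clearly, $\mu$-strong monotonicity of all $F_\xi$ implies (H1), and (H1) implies (H2).

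A main purpose of error bounds is to analyze algorithms, so one would like to know what these weaker hypotheses cost. Suppose that every $F_\xi$, $\xi\in B$, is $L$-Lipschitz and that $\mu\le\gamma\le L$. Put $\kappa=L/\mu$. Under strong monotonicity one can fix a weight and solve the scalar problem with $O(\kappa\log(1/\varepsilon))$ evaluations [9]. We show that all three hypotheses give the same error bound, whereas the number of evaluations needed to halve $\phi$ is as follows.

| Hypothesis | Upper bound | Lower bound | Setting of the lower bound |
|---|---|---|---|
| (H1) | $O(\kappa^2)$ | $\kappa^2/\operatorname{polylog}\kappa$ | randomized algorithms, all derivatives, $C=R^2_+$, $n=O(\log^3\kappa)$ |
| (H2) | $O(\kappa^3)$ | $\Omega(\kappa^3/\log^6\kappa)$ | deterministic algorithms, values only, Lorentz cone, $m,n=O(\kappa^3)$ |

Coercivity is not assumed, and the hard instances are not coercive. We know of no earlier complexity bound under (H1) or (H2) for $m\ge2$.

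Both upper bounds are attained by fixed steps along $w$. This is Fukushima's direction [10] when $m=1$, and the multiobjective descent direction of [11, 12] when the $F_i$ are gradients. For $m=1$ it is Lipschitz. Randomized midpoint steps follow Lipschitz flows to higher order than Euler steps [13], and have been proposed for variational inequalities [14]. For $m\ge2$, Svaiter [15] showed that $w$ may be only $1/2$-Hölder continuous. We exploit this sensitivity to show that, with two criteria, randomization cannot improve the exponent under (H1).

Section 2 proves the error bound and the upper bounds. Section 3 proves the main result, the lower bound for two criteria. Section 4 proves the lower bound under (H2).

## 2 A global error bound and a descent method for (WVVI)

In the proofs of this section we divide $F$ by $\gamma$. This leaves $w$ and $\kappa$ unchanged and allows us to take $\gamma=1$.

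Consider pairs $p=(\xi,\nu)$, where $\xi\in B$ and $\langle\nu,\cdot\rangle$ is bounded above on $K$. Define
$$b_p(x)=\sup_{y\in K}\langle\nu,y-x\rangle,\qquad G_p=F_\xi+\nu,\qquad\Lambda_p=b_p+\tfrac12\|G_p\|^2.$$
The function $b_p$ is affine, and it is nonnegative on $K$. We call $p$ *optimal at* $x$ if $\xi$ is active at $x$ and $\nu=-F_\xi(x)-w(x)$.

**Lemma 2.1** *Let $\gamma=1$ and $x\in K$. For every $p$,*
$$\Lambda_p(x)\ge\phi(x)+b_p(y(x))+\tfrac12\|G_p(x)+w(x)\|^2.\tag{3}$$
*If $p$ is optimal at $x$, then $b_p(y(x))=0$ and $\Lambda_p(x)=\phi(x)$. In particular, $\|w(x)\|^2\le2\phi(x)$.*

*Proof* Write $y=y(x)$ and $w=w(x)$. Since $b_p(x)=b_p(y)+\langle\nu,w\rangle$,
$$\Lambda_p(x)=b_p(y)+\tfrac12\|G_p(x)+w\|^2+\big(-\langle F_\xi(x),w\rangle-\tfrac12\|w\|^2\big).$$
By the saddle point inequality, the last bracket is at least $\phi(x)$, with equality for active $\xi$. For an optimal pair, the optimality condition for $y$ says that $\nu$ is normal to $K$ at $y$. Hence $b_p(y)=0$. □

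**Proposition 2.1** *Let* (H2) *hold with $\mu\le\gamma$. From each $x_0\in K$ there is a solution $x_t\in K$, $t\ge0$, of $\dot x=w(x)$ along which $e^{\mu t/\gamma}\phi(x_t)$ is nonincreasing. Moreover, $S\ne\emptyset$ and*
$$\operatorname{dist}(x,S)\le\frac{2\sqrt{2\gamma}}{\mu}\sqrt{\phi(x)},\quad\forall x\in K.$$

*Proof* Peano's theorem gives a local solution. Write $y_t=y(x_t)$ and $w_t=w(x_t)$. Then
$$x_t=e^{-t}x_0+\int_0^te^{s-t}y_s\,ds\in K.\tag{4}$$
For any fixed $p=(\xi,\nu)$,
$$\frac d{dt}\Lambda_p(x_t)=b_p(y_t)-b_p(x_t)+\langle G_p(x_t)+w_t,\nabla F_\xi(x_t)w_t\rangle-\langle w_t,\nabla F_\xi(x_t)w_t\rangle.\tag{5}$$
At a given time, take $p$ optimal at $x_t$ with the weight supplied by (H2). Then $\Lambda_p$ majorizes $\phi$ on $K$ and equals it at $x_t$. So the upper right Dini derivative of $\phi(x_t)$ is at most $-b_p(x_t)-\mu\|w_t\|^2\le-\mu\phi(x_t)$.

This proves the monotonicity and gives $\|w_t\|\le\sqrt{2\phi(x_0)}\,e^{-\mu t/2}$. The solution therefore extends to all $t\ge0$, has length at most $2\sqrt{2\phi(x_0)}/\mu$, and converges to a zero of $\phi$ in $K$. □

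**Theorem 2.1** *Let every $F_\xi$, $\xi\in B$, be $L$-Lipschitz, and let $\mu\le\gamma\le L$. Put $\eta=(320\kappa)^{-1}$ under* (H1) *and $\eta=(384\kappa)^{-2}$ under* (H2)*. Let $h=\eta\gamma/L$. For every $x_0\in K$, the point $x_+=x_0+(1-e^{-h})w(x_0)$ belongs to $K$, and*
$$\phi(x_+)\le\Big(1-\frac\eta{8\kappa}\Big)\phi(x_0).$$
*Thus the iteration reduces $\phi$ by a factor $\varepsilon\le1/2$ with $O(\kappa^2\log(1/\varepsilon))$ evaluations of $F$ under* (H1)*, and with $O(\kappa^3\log(1/\varepsilon))$ under* (H2)*.*

*Proof* Take the trajectory of Proposition 2.1 and put $r=\sqrt{2\phi(x_0)}$. Note that $h\le\eta\le1/4$. On $[0,h]$ we have $\|w_t\|\le r$ and $L\|x_t-x_0\|\le\eta r$. Also,
$$\delta:=\phi(x_0)-\phi(x_h)\ge\frac{\eta}{2\kappa}\phi(x_0).\tag{6}$$
Set $\theta=0$ under (H1) and $\theta=1$ under (H2).

We first bound the change of direction along the trajectory. Let $p$ be optimal at $x_0$, and let $\Delta=\max_{0\le t\le h}(\Lambda_p(x_t)-\phi(x_t))$. By (3), the right side of (5) is at most $\Delta+Lr\sqrt{2\Delta}+\theta Lr^2$. Integration gives
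$$\Delta\le\delta+h\Delta+\eta r\sqrt{2\Delta}+\theta\eta r^2.$$
Since $\eta r\sqrt{2\Delta}\le\Delta/4+2\eta^2r^2$, it follows that
$$\sqrt{2\Delta}\le2\sqrt\delta+3\eta r+2\theta\sqrt\eta\,r.\tag{7}$$
By (3) and $G_p(x_0)=-w_0$, we have $\|w_t-w_0\|\le\sqrt{2\Delta}+\eta r$. Hence $\|y_t-y_0\|\le\sqrt{2\Delta}+2\eta r$. Comparing (4) with $x_+=e^{-h}x_0+(1-e^{-h})y_0\in K$, we get
$$L\|x_+-x_h\|\le\eta\big(\sqrt{2\Delta}+2\eta r\big).\tag{8}$$

Next let $q$ be optimal at $x_h$. By (4), $b_q(x_0)\le e^hb_q(x_h)$. Since $b_q(x_h)\le r^2/2$ and $\|G_q(x_h)\|\le r$, inequality (3) gives
$$b_q(y_0)\le\Lambda_q(x_0)-\phi(x_0)\le\Lambda_q(x_0)-\Lambda_q(x_h)\le2\eta r^2.$$
Therefore $b_q(x_+)\le b_q(x_h)+2\eta^2r^2$. Both $x_+$ and $x_h$ are within $hr$ of $x_0$, so $L\|x_+-x_h\|\le2\eta r$. Consequently,
$$\phi(x_+)\le\Lambda_q(x_+)\le\phi(x_h)+2\eta^2r^2+2rL\|x_+-x_h\|.$$
Insert (7) and (8), and use $4\eta r\sqrt\delta\le\delta/2+8\eta^2r^2$. Together with (6), this yields
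$$\phi(x_+)\le\Big(1-\frac\eta{4\kappa}+40\eta^2+8\theta\eta^{3/2}\Big)\phi(x_0).$$
The stated values of $\eta$ give the result. □

**Remark 2.1** The inactive weights play no role in the error bound. They enter only through (7): under (H1), the trajectory can turn quickly only if the gap falls quickly.

## 3 A lower bound for (WVVI) with two criteria

An algorithm knows $K,C,\bar e,\gamma,L$ and $\mu$. It queries $F$ adaptively at arbitrary points of $R^n$ and returns $\hat x\in K$. In our instances $0\in K$, and we say that the algorithm *halves the gap* if $\phi(\hat x)\le\phi(0)/2$.

We first construct a flow with a Lyapunov function that is hard to decrease. We then realize this flow with two criteria. Hiding random vectors in locally constant functions is a standard device in lower bounds; see, e.g., [16]. Our arrangement of the vectors is inspired by authentication trees [17].

Let $N$ be a large integer, and put
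$$R=2^N,\qquad J=8N,\qquad d=8N(N+1)J.$$
A quantity is *moderate* if it is bounded by $N^c$ for an absolute constant $c$. Write $[a]=\min\{1,\max\{0,a\}\}$ and $\operatorname{sat}(a)=\min\{1,\max\{-1,a\}\}$. On vectors these operations act coordinatewise.

**Nodes.** A node of level $l\in\{0,\dots,N\}$ is a time interval $I=[i2^l,(i+1)2^l]$ with $i\in\mathbb Z$. Nodes of level zero are leaves. The children of a longer dyadic interval are the two halves of its left neighbor of the same length. Each node $I$ thus has a unique parent $I^+$, although the parents of length $2R$ are not nodes. The *life* of $I$ is $[\min I,\max I^+]$. It is contained in $[i2^l,(i+4)2^l]$.

**Registers and keys.** Split $z\in R^d$ into $4(N+1)$ registers $z_{l,a}\in(R^{2N})^J$, where $0\le l\le N$ and $a\in\mathbb Z/4\mathbb Z$. The node $I$ above uses the register $z_{l,i\bmod4}$, and we write
$$\zeta_I=2^{-l}z_{l,i\bmod4}=(\zeta_I^1,\dots,\zeta_I^J).$$
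Nodes sharing a register have lives with disjoint interiors. Give each node independent uniform *keys* $v_I^1,\dots,v_I^J\in\{-1,1\}^{2N}$, and define its *deficit* by
$$\delta_I(z)=\frac1J\sum_{j=1}^J\big[4\|\zeta_I^j-v_I^j\|_\infty-1\big].$$
Let $\bar\delta_I$ be the mean deficit of the two children, with $\bar\delta_I=0$ for leaves. Define a target $T_I$ and a residual $r_I$ by
$$T_I^j=\big[J(1-\bar\delta_I)+2-j\big]v_I^j,\qquad r_I=\|\zeta_I-T_I\|_\infty.$$
At least $J(1-\bar\delta_I)$ indices satisfy $T_I^j=v_I^j$. Hence
$$\delta_I\le\bar\delta_I+[4r_I-1].\tag{9}$$

**The flow.** For a dyadic interval $I$, put $\theta_I=(t-\min I)/|I|$ and
$$\alpha_I=[4\theta_I]-[4\theta_I-2],\qquad\lambda_I=[4\theta_I-3].$$
For a node, put also
$$p_I=\big[4r_I-17+16[4\theta_I-1]\big],\qquad\omega_I=\exp\Big(-\frac{t-\min I+2|I|}R\Big).$$
During the life of $I$ we have $e^{-6}\le\omega_I\le1$. If $I'$ is a child of $I$, then $\omega_I\le\omega_{I'}$.

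With $\zeta=2^{-l}z_{l,a}$, define the field $u(t,z)$ by
$$u_{l,a}=-16\operatorname{sgn}(\zeta)\big[|\zeta|-2\big]-16\sum_I\alpha_I\operatorname{sat}\big(4(\zeta-T_I)\big).\tag{10}$$
The sum runs over the nodes using this register, and at most one of its terms is nonzero. Finally, let
$$\Phi(t,z)=\sum_I|I|\,\omega_I\Big\{(\lambda_I-\lambda_{I^+})\delta_I+([4\theta_I]-\lambda_I)p_I\Big\}+\sum_{l,a}\big(\|z_{l,a}\|_\infty-3\cdot2^l\big)_+.\tag{11}$$

The term of a node lies between $0$ and $|I|$ and vanishes outside its life. So the first sum has at most four nonzero terms per level and is at most $8R$. Each term of (11) and each coordinate of $u$ is $O(J)$-Lipschitz. Thus $\Phi$ and $u$ have moderate Lipschitz constants. Also, $\|u\|_\infty\le32$, and each coordinate satisfies $u_iz_i\le0$ when $|z_i|\ge R$.

**Lemma 3.1** *For every choice of keys, $\partial_t\Phi+\langle\nabla_z\Phi,u\rangle\le-\Phi/R$ almost everywhere on $\{\|z\|_\infty<12R\}$.*

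*Proof* Since $\Phi$ is Lipschitz, it suffices to prove $\dot\Phi\le-\Phi/R$ at almost every time along each solution of $\dot z=u(t,z)$ in this region.

From the start of the last quarter of $I$ to the end of its life, only the first term of (10) acts on its register. That term moves only coordinates with $|\zeta|>2$, and such a coordinate keeps its summand of $\delta_I$ equal to one. So $\delta_I$ is constant whenever its coefficient in (11) is positive. Applied to the children, this also shows that $T_I$ is constant during $I$.

During $I$, both terms of (10) move each coordinate toward its target, so $r_I$ is nonincreasing. In the second quarter of $I$ we have $\alpha_I=1$, and $dr_I/d\theta_I\le-16$ while $r_I>1/4$. Hence $p_I$ is nonincreasing throughout $I$.

It remains to differentiate the coefficients and the register terms. The factors $\omega_I$ contribute $-1/R$ times the first sum. In the last quarter of a node $I$, the terms containing $\dot\lambda_I$ add up to
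$$\dot\lambda_I\Big(|I|\omega_I(\delta_I-p_I)-\sum_{I'\text{ child of }I}|I'|\omega_{I'}\delta_{I'}\Big).$$
There $p_I=[4r_I-1]$, so this is nonpositive by (9). Parents of length $2R$ contribute only the negative terms.

In the first quarter of $I$, the factor $[4\theta_I]$ contributes at most $4$. This contribution vanishes unless $r_I>17/4$, which forces $\|\zeta_I\|_\infty>3$. But every positive register term of (11) decreases at rate at least $16$. The net contribution of that register is at most $-12$, while its term is at most $12R$. Summing gives the claim. □

**Lemma 3.2** *Suppose that a randomized algorithm queries at most $R/20$ points $(t,z)$. At each query it receives the restrictions of $\Phi$ and $u$ to the ball of radius $1/4$ about the point. With probability $1-o(1)$, uniformly over algorithms, $\Phi\ge e^{-6}R/2$ at all queried points.*

*Proof* Fix a query $(t,z)$. Call a node *relevant* if its life meets $[t-1/4,t+1/4]$. There are at most five relevant nodes per level. The query *matches* a key $v_I^j$ of a relevant node if $\|\zeta_I^j-v_I^j\|_\infty<1$. At most one sign vector has this property. An unmatched key has its summand of $\delta_I$ equal to one on the whole ball. Let $n_I$ be the number of matched keys of $I$.

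We say that the query *reveals* the following keys:

- all keys of the relevant leaves;
- for each other node $I$ that meets $[t-1/4,t+1/4]$, with children $I'$ and $I''$, the keys $v_I^j$ with $j\le(n_{I'}+n_{I''})/2+2$.

In the second case $J(1-\bar\delta_I)\le(n_{I'}+n_{I''})/2$ on the ball, so $T_I^j=0$ there for the remaining $j$. The target $T_I$ enters (10) and (11) only during $I$. Hence the answer is determined by the lists of matched and revealed keys. We may give these lists to the algorithm.

Compare this with a second oracle that reports and counts a match only if an earlier query revealed the key. The two runs agree until a key is matched before being revealed. In the second run, each key not yet revealed is uniform given the past. So the runs separate with probability at most $5(N+1)JR\,2^{-2N}=o(1)$.

Assume that they do not separate. Let $M_I$ be the number of keys of $I$ revealed during the whole run. Then
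$$M_I\le\tfrac12(M_{I'}+M_{I''})+2.$$
At most $R/4$ leaves have $M_I>0$. A node of level $N$ has $R$ distinct descendant leaves, so it satisfies $M_I\le J/4+2N=J/2$.

Finally, consider a query with $t\in[iR,(i+1)R]$. The node $I=[(i-1)R,iR]$ is relevant and has $\lambda_I=1$ and $\lambda_{I^+}=0$. At most half of its keys are matched, so $\delta_I\ge1/2$. Its term in (11) is at least $e^{-6}R/2$. □

With two criteria, only one direction of rapid variation is available at each point. We therefore move the coordinates in turn, and correct the Lyapunov function as in the classical method of averaging.

**Proposition 3.1** *For large $N$ there are a number $P=N^c$, with $c$ absolute, and smooth maps $V:R^{1+d}\to R$, $U:R^{1+d}\to R^d$ and $E:R\to R^d$ with the following properties. Here $\mathcal D=\partial_t+\langle U,\nabla_z\rangle$.*

(i) *$U(t,z)$ lies on the segment from $-E(t)$ to $E(t)$, and $U_iz_i\le0$ if $|z_i|\ge2R$.*

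(ii) *$|V|$, $R\|\nabla V\|$, $\|U\|$, $\|\nabla U\|$, $\|E\|$ and $\|E'\|$ are at most $P$.*

(iii) *$\mathcal DV\le-1/R$ wherever $V>0$ and $\|z\|_\infty\le10R$.*

(iv) *Wherever $\Phi\ge e^{-6}R/2$, we have $V>0$ and $V\ge0.9\,V(0)$.*

(v) *$E$ does not depend on the keys. The germs of $V$ and $U$ at a point are determined by $\Phi$ and $u$ on the ball of radius $1/4$ about it.*

*Proof* Mollify $\Phi$ and $u$ with a nonnegative kernel whose radius is a sufficiently high fixed power of $1/N$. The resulting maps $\tilde\Phi$ and $\tilde u$ have moderate first and second derivatives, and $|\tilde\Phi-\Phi|\le1/N$. Average the inequality of Lemma 3.1 against the kernel. The error is at most twice the radius times the product of the Lipschitz constants of $\Phi$ and $u$. Thus
$$\partial_t\tilde\Phi+\langle\nabla_z\tilde\Phi,\tilde u\rangle\le-\tilde\Phi/R+1/N\quad\text{for }\|z\|_\infty\le10R.\tag{12}$$

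Let $\chi\ge0$ be smooth and $1$-periodic, with mean one and support in $(0,1/d)+\mathbb Z$. Choose it with $\chi$ and $\chi'$ moderate. For $\tau>0$ and $1\le i\le d$, put
$$\chi_i(t)=\chi(t/\tau-i/d),\qquad U_i=\chi_i\tilde u_i,\qquad E_i=32\chi_i.$$
The $\chi_i$ have disjoint supports, so (i) holds. Define
$$\Gamma_i(t)=\int_0^t(1-\chi_i),\qquad g_i=\tilde u_i\,\partial_{z_i}\tilde\Phi,\qquad\Psi=\tilde\Phi+\sum_i\Gamma_ig_i.$$
Then $|\Gamma_i|\le\tau$ and
$$\mathcal D\Psi=\partial_t\tilde\Phi+\sum_ig_i+\sum_i\Gamma_i\mathcal Dg_i.$$
Both $g_i$ and $\mathcal Dg_i$ have moderate bounds independent of $\tau$. Take $\tau$ to be a sufficiently high fixed power of $1/N$. Then $|\Psi-\Phi|\le2/N$, and (12) gives
$$\mathcal D\Psi\le-\Psi/R+3/N\quad\text{for }\|z\|_\infty\le10R.$$
In this region $\Psi\le N^2R$.

Choose a smooth nondecreasing $H$, with $|H|$ and $H'$ moderate, such that
$$H(1/2000)=0,\qquad H'\ge4000\text{ on }[1/2000,N^2],\qquad H(9)\le1.1\,H(1/1000).$$
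The last condition is met by taking a large slope between $1/2000$ and $1/1000$. Put $V=H(\Psi/R)$.

If $V>0$ and $\|z\|_\infty\le10R$, then $\mathcal D\Psi\le-1/4000$ for large $N$. This proves (iii). Property (iv) follows from $e^{-6}/2>1/1000$ and $\Psi(0)\le9R$. Properties (ii) and (v) hold by construction. □

**Theorem 3.1** *There is an absolute constant $c$ with the following property. For all large $\kappa$ there are a dimension $n=O(\log^3\kappa)$, a polyhedron $K\subseteq R^n$ containing $0$, constants $\gamma=L=\kappa\mu$, and a probability distribution on pairs of smooth $L$-Lipschitz maps $(F_1,F_2)$ satisfying* (H1) *for $C=R^2_+$ and $\bar e=(1,1)$. Every randomized algorithm making at most*
$$\frac{\kappa^2}{(\log\kappa)^c}$$
*queries halves the gap with probability $o(1)$. This holds even if each query returns the germ of $F$, and hence all its derivatives.*

*Proof* Take $V,U,E,P$ from Proposition 3.1 and put $\beta=(24RP^4)^{-1/2}$. Write $x=(s,x')\in R\times R^d$, and evaluate $V,U,E$ at
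$$t=s/\beta,\qquad z=x'/\beta^2.$$
Let $K=\{x:\|z\|_\infty\le10R\}$. Define
$$X=(1,\beta U),\qquad Y_i=\big(1+\beta^2\|U\|^2-(-1)^i\beta^2\langle E,U\rangle,\ (-1)^i\beta E\big),\quad i=1,2.$$
Then $\langle Y_i,X\rangle=\|X\|^2$. By (i), $X$ lies on the segment from $Y_1$ to $Y_2$.

Fix a smooth $\psi:R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. Fix a smooth convex $\sigma$ with $\sigma(r)=r_+$ for $|r|\ge1$ and $\sigma'(0)=1/2$. Put
$$Z_i=X+\psi(V/\beta)(Y_i-X),\qquad a_1=\beta\sigma(V/\beta+1)-\beta,\qquad a_2=\beta\sigma(V/\beta),$$
and define
$$F_i=-a_iZ_i.$$

*Lipschitz continuity.* In the variable $x$ we have
$$\|\nabla V\|\le24P^5,\qquad\|\nabla Y_i\|=O(P^2),\qquad\|\nabla X\|\le P/\beta.$$
Also, $|a_i|\le P$, and $X$ and $Y_i$ have norms $1+o(1)$. The derivatives of $X$ and of $\psi(V/\beta)$ occur in $\nabla Z_i$ only where $V\le2\beta$, and there $|a_i|\le2\beta$. So the $F_i$ are $L$-Lipschitz with $L=c_1P^5$, for an absolute constant $c_1\ge1$. Put $\gamma=L$.

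*The descent direction.* We claim that $-V_+X$ is the point of least norm on the segment from $F_1$ to $F_2$. There are three cases.

- If $V\le0$, then $Z_1=Z_2=X$ and $a_1\le0\le a_2$, so the segment contains zero.
- If $0<V\le\beta$, then $Z_1=Z_2=X$ and $a_2\ge a_1=V$.
- If $V\ge\beta$, then $a_1=a_2=V$. The segment from $Z_1$ to $Z_2$ contains $X$ and is orthogonal to it.

Thus the unconstrained solution of (2) is $V_+X/\gamma$. This step changes each coordinate of $z$ by at most $P^2/\beta$, which is at most $R$ for large $N$. By (i), it stays in $K$. Hence, on $K$,
$$w=V_+X/\gamma,\qquad\phi=V_+^2\|X\|^2/(2\gamma).\tag{13}$$

*Condition* (H1). It suffices to consider $x\in K$ with $V>0$. Differentiation along $X$ is $\beta^{-1}\mathcal D$. Since $da_i/dV\ge1/2$, property (iii) gives $\mathcal Da_i\le-1/(2R)$.

Differentiate $\langle Z_i,X\rangle=\|X\|^2$ and note that $\mathcal DX=(0,\beta\mathcal DU)$, with $\|\mathcal DU\|\le2P^2$. We obtain
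$$|\langle X,\mathcal DZ_i\rangle|=|\langle\mathcal DX,2X-Z_i\rangle|\le6\beta^2P^3.$$
Since $\|X\|\ge1$, it follows for $i=1,2$ that
$$\langle X,\nabla F_iX\rangle\ge\frac1\beta\Big(\frac1{2R}-6\beta^2P^4\Big)\|X\|^2=\frac{\|X\|^2}{4\beta R}\ge R^{-1/2}\|X\|^2.$$
So (H1) holds for every $\mu\le R^{-1/2}$.

*The number of queries.* By (v), a query to $F$ can be simulated by one query of Lemma 3.2. Count the output as an additional query. If the total is at most $R/20$, then with probability $1-o(1)$ the output satisfies the conclusion of (iv). By (13), it then has $\phi(\hat x)>\phi(0)/2$.

Given $\kappa$, choose the largest $N$ with $c_1P^5R^{1/2}\le\kappa$, and put $\mu=L/\kappa$. Then $N=O(\log\kappa)$, $n=1+d=O(N^3)$ and $R\ge\kappa^2/(\log\kappa)^{O(1)}$. □

**Remark 3.1** Theorems 2.1 and 3.1 show that fixed-step descent is optimal under (H1) up to a power of $\log\kappa$. The lower bound covers, in particular, methods based on scalarization, extragradient steps, smoothing or Newton steps.

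## 4 A lower bound for (WVVI) under the active-weight condition

We now show that the extra factor $\kappa$ under (H2) is necessary for deterministic algorithms. We use a resisting oracle in the sense of Nemirovsky and Yudin [18]. We also use McShane's theorem [19]: a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. The load estimate below is the greedy argument of Dietz and Sleator [20]. The notation of Section 3 is released.

**Lemma 4.1** *Let $q\ge2$ and $d=3q+1$. Consider a deterministic algorithm that makes $q$ queries $(t,z)\in R\times R^d$ and receives a number $W(t,z)$ and a vector $u(t)\in R^d$. There are smooth $W,u$ and a unit vector $v_0$ such that:*

(i) *$\|u\|$, $\|u'\|$ and $\|\nabla W\|$ are $O(\log q)$;*

(ii) *$\partial_tW+\langle\nabla_zW,u\rangle\le-1$ and $\langle\nabla_zW,v_0\rangle\le-1$;*

(iii) *$|W+5\langle v_0,z\rangle|\le5q$;*

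(iv) *$\langle v_0,z\rangle=0$ at every query.*

*Proof* Fix a smooth $\chi\ge0$ with integral one and support in $(0,1)$. For a bounded sequence $a=(a_j)_{j\in\mathbb Z}$, put
$$H_a(t)=\int_0^t\sum_ja_j\chi(s-j)\,ds.$$

Initially all cells $[j,j+1)$ are open. To *close* a cell, create a sequence $a$, called a profile. It equals $1$ on that cell and $2/\sqrt r$ on the $r$th open cell on either side, for $1\le r\le4q$. It vanishes elsewhere. Choose also a unit vector orthogonal to all vectors chosen earlier and to the $z$-components of all queries so far, including the current one.

The *load* of a cell is the sum of the squares of all profiles on it. At each query we close the cell containing $t$, if it is open, and then close an open cell of largest load. At most $2q$ cells are closed.

*The loads are small.* Each profile adds total load at most $\ell=1+8(1+\log4q)$. In round $r$, consider the moment after the cell of largest load has been removed and before its profile is added. Let $A_{p,r}$ be the mean of the $p$ largest open loads at that moment, with $A_{p,0}=0$. At most two profiles are added between successive moments, so
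$$A_{p,r}\le A_{p+1,r-1}+\frac{2\ell}{p+1}.$$
Hence $A_{1,r}\le2\ell\log(r+1)$. A closed cell receives no load after its own profile. All loads are therefore $O(\log^2q)$.

*The answers.* After $k$ closings, let $a^1,\dots,a^k$ and $v_1,\dots,v_k$ be the profiles and vectors. Let $\rho=H_o$, where $o$ is the indicator of the open cells. Then $|\rho(t)-t|\le k$. Put
$$\Pi(t,z)=\Big(\rho(t),\ \big(H_{a^i}(t)-\langle v_i,z\rangle\big)_{i\le k}\Big).$$
We maintain numbers $\Theta_j$ at the queried points $(t_j,z_j)$ such that
$$|\Theta_j-\rho(t_j)|\le k,\qquad|\Theta_i-\Theta_j|\le2\|\Pi(t_i,z_i)-\Pi(t_j,z_j)\|.\tag{14}$$

A closing changes $\rho$ by at most one, so it preserves the first inequality. For the second, take two queries with $t_i\le t_j$. Write the increment of $\rho$ between them as $M+\alpha$ before the closing and $M$ after it, where $0\le\alpha\le1$. Let $k$ be the new number of closings.

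If $\alpha=0$, the distance in (14) does not decrease. If $M\ge2k$, then $|\Theta_i-\Theta_j|\le M+2k\le2M$, which suffices. Otherwise $[t_i,t_j]$ meets the newly closed cell, and $M<4q$. The open cells contributing to $M$ then have rank at most $\lceil M\rceil$. So the new coordinate of $\Pi$ has increment
$$\Delta\ge\alpha+\frac{2M}{\sqrt{M+1}}.$$
For $M\le3$ this gives $\Delta\ge\alpha+M$. For $M\ge1$ it gives $\Delta^2\ge\alpha^2+2M$. In either case $M^2+\Delta^2\ge(M+\alpha)^2$, and (14) is preserved.

At a new query, first perform the closings. Extend the old data to a $2$-Lipschitz function of $\pi=(\pi_0,\dots,\pi_k)$, and clip it to $[\pi_0-k,\pi_0+k]$. Its value at the new point $\Pi(t_j,z_j)$ defines $\Theta_j$ and preserves (14). Answer
$$W=\Theta_j-t_j,\qquad u=\sum_{i\le k}H_{a^i}'(t_j)v_i.$$

*The final maps.* Choose a unit vector $v_0$ orthogonal to all $v_i$ and all queried $z_j$. Take the clipped extension of the final data and mollify it at a sufficiently small radius. Restore the finitely many prescribed values by small bumps with disjoint supports. This gives a smooth $3$-Lipschitz interpolant $\Theta$ with $|\Theta(\pi)-\pi_0|\le k+1$. Define
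$$u=\rho'v_0+\sum_{i\le k}H_{a^i}'v_i,\qquad W=\Theta\big(\Pi(t,z)-(\langle v_0,z\rangle,0)\big)-t-4\langle v_0,z\rangle.$$
Both $\rho'$ and all later profiles vanish on a closed cell, so these maps reproduce every answer. The argument of $\Theta$ is constant along $\dot z=u(t)$, and $\rho'\ge0$. This gives the first part of (ii). The second part holds because $\Theta$ is $3$-Lipschitz. The load bound gives (i), the bound $2k+1\le5q$ gives (iii), and (iv) holds by the choice of $v_0$. □

**Theorem 4.1** *There is an absolute constant $c>0$ with the following property. For all large $\kappa$ there are a dimension $n=O(\kappa^3)$ and constants $\gamma=L=\kappa\mu$ such that every deterministic algorithm using at most $c\kappa^3/\log^6\kappa$ values of $F$ fails to halve the gap on some smooth instance satisfying* (H2)*. In this instance $K=R^n$, $C$ is the Lorentz cone in $R^{1+n}$, and all $F_\xi$, $\xi\in B$, are $L$-Lipschitz.*

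*Proof* Let $q$ be large, and put $n=3q+2$ and $\beta=(50q)^{-1/3}$. Write $x=(s,x')$, with $t=s/\beta^2$ and $z=x'/\beta^3$. Given $W,u,v_0$ as in Lemma 4.1, put
$$V=1+\beta^3W,\qquad a=(0,v_0).$$
Let $\psi$ be a fixed smooth function of $\langle a,x\rangle$ with values in $[0,1]$, equal to one at zero and supported in $[-1,1]$. Let $X$ and $A$ be the unit vectors in the directions
$$\psi\,(1,\beta u)+(1-\psi)a\qquad\text{and}\qquad\psi\,(1,0)+(1-\psi)a,$$
respectively. By Lemma 4.1,
$$\langle\nabla V,X\rangle\le-\beta/2,\qquad\|X-A\|\le b:=c_2\beta\log q,$$
where $c_2$ is absolute. Moreover, $\|\nabla V\|=O(\log q)$, $\|\nabla A\|=O(1)$ and $\|\nabla X\|=O(\beta^{-1}\log q)$.

For the Lorentz cone with $\bar e=(1,0)$, we have $B=\{(1,v):\|v\|\le1\}$. The formula
$$F_{(1,v)}=-V\Big(bv+\frac{1-b\langle v,X\rangle}{\langle A,X\rangle}A\Big)$$
is affine in $v$, so it defines $n+1$ criteria.

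Outside the layer $|\langle a,x\rangle|\le1$ we have $X=A=a$, and inside it $|V|\le7$. Since $\langle A,X\rangle=1-\|X-A\|^2/2$, the derivative of the bracket is $O(\log^2q)$. Thus all $F_\xi$ are $L$-Lipschitz with $L=c_3\log^2q$, where $c_3$ is absolute. Put $\gamma=L$.

Every $F_\xi$ has inner product $-V$ with $X$. The choice $v=(X-\langle A,X\rangle A)/b$ has norm at most one and gives $F_\xi=-VX$. Therefore
$$w=VX/\gamma,\qquad\phi=V^2/(2\gamma).$$
Fix $x$ with $V(x)\ne0$ and an active weight $\xi$ at $x$. The nonnegative function $\|F_\xi\|^2-V^2$ vanishes at $x$, so its derivative along $X(x)$ is zero. This gives
$$\langle X,\nabla F_\xi X\rangle=-\langle\nabla V,X\rangle\ge\beta/2.$$
Hence (H2) holds for every $\mu\le\beta/2$.

Where $\langle a,x\rangle=0$, the value of $F$ is a fixed function of $W$ and $u$. An algorithm for $F$ thus defines an algorithm as in Lemma 4.1, and by (iv) the simulation is exact. Count the origin and the output among its $q$ queries. By (iii) and (iv), $0.9\le V\le1.1$ at both points. So $\phi(\hat x)\ge(9/11)^2\phi(0)>\phi(0)/2$.

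Finally, choose the largest $q$ with $2L/\beta\le\kappa$, and put $\mu=L/\kappa$. Then $q$ has order $\kappa^3/\log^6\kappa$. □

**Remark 4.1** Both lower bounds concern one halving of the gap. We do not prove that the factor $\log(1/\varepsilon)$ in Theorem 2.1 is necessary, or that the lower bounds persist under coercivity. Under (H2), the exact exponents for randomized algorithms and for a fixed number of criteria are not determined here.
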